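# A Threshold for Semidefinite Formulations of Convex Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary learning with an unrestricted number of features, basis vectors in the $\ell_q$ ball, and an $\ell_{p,1}$ regularizer reduces to a convex problem involving an induced matrix norm. We ask when this norm has an exact semidefinite formulation of any size. For $1<p,q<\infty$, we prove that none exists if $1/p+1/q>1$ and the data matrix is at least $16\times16$. If $1/p+1/q<1$ and the exponents are rational, one exists in every dimension. Existence on the critical line remains open, apart from $p=q=2$. For Euclidean dictionaries and rational $p$ the classification is complete: formulations exist in all dimensions exactly when $p=1$ or $p\ge2$. A single supervised target changes the answer. The Euclidean semi-supervised norm has formulations in all dimensions only for $p\in\{1,2,\infty\}$.

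## Introduction

Convex reformulation is an attractive way to remove local minima from representation learning. Following (Bach, Mairal, and Ponce 2008), Zhang et al. (2011) showed that a dictionary of unrestricted size can be eliminated from the training problem, leaving a norm on the reconstruction. Their reduction allows any block regularizer $\|\Phi\|_{p,1}$ and any $\ell_q$ constraint on the basis vectors. They compute the norm when $p=1$, $q=1$, or $p=q=2$, and give semi-supervised extensions for $p=1$ and $p=2$. For rational exponents, all of these formulas can be expressed by semidefinite constraints. How far can the list be extended? In particular, can one interpolate between sparse coding and subspace learning by taking $q=2$ and $1<p<2$?

The known obstacles concern efficiency. The dual norm is the $\ell_p\to\ell_{q^*}$ operator norm, which Steinberg (2005) conjectured to be tractable only in the three cases above. Outside those cases, it is NP-hard when $1/p+1/q\le1$ (Steinberg 2005; Hendrickx and Olshevsky 2010), and hardness is known in parts of the remaining range (Barak et al. 2012; Bhattiprolu et al. 2019). Such results do not decide whether an exact formulation exists in a given dimension. Convex semialgebraic sets with no semidefinite formulation were first found by Scheiderer (2018). Later examples include separable states (Fawzi 2021) and copositive matrices (Bodirsky, Kummer, and Thom 2026). Sufficient conditions based on smoothness and positive curvature were given by Helton and Nie (2010), but the balls considered here have corners and large faces. We know of no earlier result that decides existence in general dimension for $1<p,q<\infty$, other than for the trace norm.

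In this paper we show that existence changes at $1/p+1/q=1$. First, above this line we construct a supporting hyperplane with fourth-order contact whose perturbations rule out every semidefinite formulation. Second, below the line we prove that all contacts satisfy a uniform growth bound. We turn this bound into a formulation for rational exponents, although its size is necessarily exponential. Combined with known bounds for the cut polytope, the first result gives an unconditional version of Steinberg's conjecture for semidefinite formulations. Finally, we classify the Euclidean semi-supervised problem for every $p$.

## Preliminaries: Induced Norms and Semidefinite Representations

We write $p^*$ for the conjugate exponent, $|\cdot|$ for the Euclidean norm, and $f\asymp g$ for comparability up to constant factors. Let $\mathcal U\subset\mathbb R^n$ be a symmetric convex body. By (Zhang et al. 2011, Theorem 1), the least value of $\|\Phi\|_{p,1}$ over factorizations $X=U\Phi$ with the columns of $U$ in $\mathcal U$ is a norm on $\mathbb R^{n\times m}$. Its unit ball is

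$$K(\mathcal U,p)=\operatorname{conv}\{ux':u\in\mathcal U,\ \|x\|_p\le1\}.$$

We write $K_{q,p}$ when $\mathcal U$ is the $\ell_q$ ball. Transposition exchanges $p$ and $q$. Deleting rows or columns projects each ball onto its lower dimensional counterpart.

A set is *representable*, with size $r$, if it is a linear image of an affine slice of the cone of $r\times r$ positive semidefinite matrices. Linear images, polars, and convex hulls of finite unions preserve representability. For fixed rational or infinite $q$, the $\ell_q$ ball has a representation of size $O(n)$ (Ben-Tal and Nemirovski 2001).

A *slack* of $K$ is an affine function that is nonnegative on $K$. A *factorization of order $r$* of a kernel $S(y,\lambda)$ is an identity $S(y,\lambda)=\operatorname{tr}(A_yB_\lambda)$ with positive semidefinite $r\times r$ factors. We need two standard facts.

**Lemma 1** *Let $\mathcal A$ be compact, with $0$ in the interior of $K=\operatorname{conv}\mathcal A$. If $K$ is representable, the kernel $f(X)$, indexed by $X\in\mathcal A$ and slacks $f$, has a factorization of finite order. Conversely, $K$ is representable if such a factorization exists for the slacks $1-\operatorname{tr}(\Lambda'X)$ with $\Lambda$ in the interior of the polar.*

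*Proof:* The first assertion follows from (Scheiderer 2018, Theorem 3.4); see also (Gouveia, Parrilo, and Thomas 2013). For the second, $X\in K$ exactly when some $A\succeq0$ satisfies the affine equations $\operatorname{tr}(AB_\Lambda)=1-\operatorname{tr}(\Lambda'X)$ for all these $\Lambda$. ■

**Lemma 2** *If every finite submatrix of a bounded kernel is a limit of matrices with factorizations of order $r$, then the kernel has a factorization of order $r$.*

*Proof:* We rescale the factors, in the spirit of (Briët, Dadush, and Pokutta 2015). Given a factorization of a finite matrix with entries at most $c$, restrict to the joint range of the $A_i$. Choose a matrix of largest determinant in their convex hull, and make it the identity by a congruence. Optimality gives $\operatorname{tr}A_i\le r$, and averaging gives $\operatorname{tr}B_j\le c$. The factors now lie in fixed compact sets. We can therefore pass to limits, and then to the whole kernel by Tychonoff's theorem. ■

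Call a quartic form *obstructing* if it is the top-degree part of a nonnegative polynomial that is not a sum of squares. Our two examples are built from the quartic of (Choi and Lam 1977).

**Lemma 3** *(a) The form $\sum_ia_i^4$ is obstructing on $\{a\in\mathbb R^4:\sum_ia_i=0\}$. (b) Every quartic form on $\mathbb R^5$ sufficiently close to $|a|^4$ is obstructing.*

*Proof:* For $y\in\mathbb R^3$ let $S=|y|^2$, $P=\sum_{i<j}y_i^2y_j^2$, and

$$f(y)=(S-3)^2+4(P-4y_1y_2y_3+1).$$

By the AM–GM inequality $f\ge0$, and $f$ vanishes at the four sign vectors $\sigma$ with product one. A quadratic $g$ vanishing there is a combination of the six polynomials $y_i^2-1$ and $y_iy_j-y_l$, where $\{i,j,l\}=\{1,2,3\}$. Hence $g(0)^2$ is at most three times the sum of the coefficients of $y_1^4,y_2^4,y_3^4$ in $g^2$. If $f$ were a sum of squares, this would give $13\le9$. Parametrizing the hyperplane in (a) by $a_\sigma=\sigma'y$ gives $\sum a_\sigma^4=4(S^2+4P)$, the top part of $4f$.

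For (b), write $\frac47(S^2-3P)=|g(y)|^2$ with $g:\mathbb R^3\to\mathbb R^2$ a pair of quadratic forms. For $a=(y,v)$, the nonnegative polynomial

$$f_R(a)=(2|y|^2+|v|^2)|v|^2+|Rv+g(y)|^2+\tfrac37f(y)$$

has top part $|a|^4$. Substituting $v=-g(y)/R$ and letting $R\to\infty$ yields $\frac37f$. Sums of squares of bounded degree form a closed cone, so some $f_R$ is not a sum of squares. For small $\eta>0$, neither is $f_R+\eta$, and this polynomial is at least $c(1+|a|^4)$ for some $c>0$. Both properties survive small changes of the top part. ■

## Unsupervised Representation Learning

We begin with two consequences of the general result.

**Euclidean Dictionaries** No exponent strictly between sparse coding and subspace learning admits a semidefinite formulation in all dimensions.

**Proposition 1** *Let $p\ge1$ be rational or infinite. Then $K_{2,p}$ is representable for all $n,m$ if and only if $p=1$ or $p\ge2$.*

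*Proof:* For $p\in\{1,\infty\}$ it is the convex hull of finitely many linear images of a Euclidean ball. For $p=2$ it is the trace norm ball. Theorem 1 below covers the other values. ■

**Polynomial Size** If the formulation must be small, the list in (Zhang et al. 2011, Lemma 2) is complete.

**Proposition 2** *Let $p,q\ge1$ be rational or infinite. Then $K_{q,p}$ has representations of size polynomial in $n,m$ if and only if $p=1$, $q=1$, or $p=q=2$.*

*Proof:* In these three cases the norm is a sum of column norms, a sum of row norms, or the trace norm. Suppose none applies. If $1/p+1/q>1$, use Theorem 1(a).

If $1/p+1/q<1$, equality in Hölder's inequality shows that the $k\times k$ identity exposes a multiple of the cut polytope $\operatorname{conv}\{\sigma\sigma':\sigma\in\{\pm1\}^k\}$. If $1/p+1/q=1$, we may assume $p>2$. Hendrickx and Olshevsky (2010, §3) give an injective $2k\times k$ matrix $\Lambda$ whose $\ell_p\to\ell_p$ norm is attained exactly at multiples of sign vectors, with $\Lambda\sigma\in\{0,\pm2\}^{2k}$. It exposes a multiple of $\operatorname{conv}\{\Lambda\sigma\sigma'\}$, again a cut polytope. This polytope requires size $\exp(\Omega(k^{2/13}))$ (Lee, Raghavendra, and Steurer 2015). ■

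The last bound improves to $\exp(\Omega(k))$. Pelleriti and Pokutta (2026, Main Theorem 4) prove that bound for certain stable set polytopes on $k$ vertices, and these are projections of faces of the cut polytope on $k+1$ vertices.

**General Formulation** We now state the main result.

**Theorem 1** *Let $1<p,q<\infty$.*

*(a) If $1/p+1/q>1$ and $n,m\ge16$, then $K_{q,p}$ is not representable.*

*(b) If $1/p+1/q<1$ and $p,q$ are rational, then $K_{q,p}$ is representable for all $n,m$.*

**The Lower Bound** Let $K=\operatorname{conv}\mathcal A$ be as in Lemma 1. Suppose a slack $\Delta$ vanishes at exactly one point of $\mathcal A$. Suppose also that near this point $\mathcal A$ is a smooth submanifold, with coordinates $(a,w)\in\mathbb R^k\times\mathbb R^l$ centered there. Give $a$ weight one and $w$ weight two. The *leading part* of a function is the nonzero part of lowest weight in its Taylor series. A polynomial is *attained* if each of its nonzero weighted-homogeneous components is the leading part of an affine function restricted to $\mathcal A$. Attained polynomials form a vector space.

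**Lemma 4** *The set $K$ is not representable if the following hold for some subspace $E\subseteq\mathbb R^k$.*

1. *The leading part of $\Delta$ is $\Theta(a)+Q(w)$, where $\Theta$ and $Q$ are positive definite forms of degrees four and two, and $\Theta|_E$ is obstructing.*
2. *Every polynomial in $a$ of degree at most two is attained.*
3. *Every cubic form on $E$ is the restriction to $E\times\{0\}$ of an attained polynomial of weight three.*

*Proof:* Every linear form in $w$ is the differential of an affine function vanishing at the contact point. The leading part of that function differs from the linear form by a quadratic form in $a$. Hence every polynomial of weight at most two is attained.

Let $f\ge0$ have top part $\Theta|_E$ and not be a sum of squares. Let $\lambda=(a_0,w_0,s)$, with $(a_0,w_0)$ in the unit ball of $E\times\mathbb R^l$ and $0<s\le1$. The polynomial $s^4f((a-a_0)/s)$ has bounded coefficients and top part $\Theta|_E$. Extend its cubic part to an attained polynomial, using condition 3 and a fixed linear right inverse. The extension is a cubic in $a$ plus a bilinear form in $(a,w)$. Completing the square in $w$ gives uniformly bounded linear maps $L_\lambda$ and polynomials

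$$G_\lambda(a,w)=f_\lambda(a)+Q\big(w-w_0-L_\lambda(a-a_0)\big).\tag{1}$$

Here $f_\lambda(a)=s^4f((a-a_0)/s)$ on $E$, and $G_\lambda-\Theta-Q$ is attained and has weight at most three.

We next realize (1) as a limit of slacks. Fix $\lambda$ and $\eta>0$. Since $f_\lambda$ is coercive and nonnegative on $E$, the polynomial $G=G_\lambda+\eta+R\operatorname{dist}(a,E)^2$ is positive for large $R$. Its top-weight part is $\Theta+Q$, so $G\ge c(1+|a|+|w|^{1/2})^4$ for some $c>0$. For $j\le3$, let $P_j$ be an affine function realizing its component of weight $j$. With $\nu=\epsilon+|a|+|w|^{1/2}$,

$$\Delta_\epsilon:=\Delta+\sum_{j=0}^3\epsilon^{4-j}P_j=\epsilon^4G(a/\epsilon,w/\epsilon^2)+O(\nu^5)\ge c\nu^4-O(\nu^5).$$

For small $\epsilon$, this is positive on a fixed neighborhood of the contact point. On the rest of $\mathcal A$, $\Delta$ is bounded away from zero. Thus $\Delta_\epsilon$ is a slack for small $\epsilon$, and $\epsilon^{-4}\Delta_\epsilon(\epsilon a,\epsilon^2w)\to G(a,w)$.

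Suppose $K$ is representable. A common $\epsilon$ serves any finite set of $\lambda$. Letting $\epsilon\to0$ and then $\eta\to0$, Lemmas 1 and 2 give a factorization $G_\lambda(y)=\operatorname{tr}(A_yB_\lambda)$ of some order $r$ on the unit ball of $E\times\mathbb R^l$.

The last step is Scheiderer's argument at a generic point; see also (Fawzi 2021). The pairs $(G_\lambda,B_\lambda)$ span a finite dimensional space, so the conditions on $(y,A_y)$ are semialgebraic. We may therefore choose $A_y$ semialgebraically. Then $A_y^{1/2}$ is $C^3$ on some closed ball (Bochnak, Coste, and Roy 1998), whose center we take as $(a_0,w_0)$.

We have $G_\lambda=\|B_\lambda^{1/2}A_y^{1/2}\|_F^2$. The entries of this matrix are uniformly bounded and lie in a fixed finite dimensional space of $C^3$ functions, so they are bounded in $C^3$. Substitute $y=(a_0+sb,w_0+sL_\lambda b)$ and divide by $s^4$. For $b\in E$ with $|b|\le1$, and small $s$, this gives

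$$f(b)=\sum_{i=1}^{r^2}\big(g_{i,s}(b)+O(s)\big)^2$$

with quadratic polynomials $g_{i,s}$. These are bounded, and a convergent subsequence as $s\to0$ expresses $f$ as a sum of squares. This is a contradiction. ■

*Proof of Theorem 1(a):* We may assume $n=m=16$ and $q<2$. View vectors as functions on $\{\pm1\}^4$, with norms taken under the uniform measure. Let $T_\rho$ multiply the Fourier coefficient $\hat u(S)$ by $\rho^{|S|}$. Bonami's (1970) inequality states that $T_\rho:L_s\to L_t$ is a contraction when $1<s\le t$ and $\rho^2=(s-1)/(t-1)$. Taking $\rho=\sqrt{(p-1)(q-1)}<1$ gives

$$\Delta(u,x)=\|u\|_q\|x\|_p-\mathbb E[uT_\rho x]\ge0.$$

This defines a slack on $\mathcal A=\{ux':\|u\|_q=\|x\|_p=1\}$.

We first check that it has only one zero. Put $t=\min(2,p^*)>q$ and $\rho_1^2=(q-1)/(t-1)$. Factoring $T_\rho$ through $L_t$ shows that a zero satisfies $\|T_{\rho_1}u\|_t=\|u\|_q$. The matrix of $T_{\rho_1}$ has positive entries, so $u$ has one sign, say $u\ge0$. On one coordinate, Bernoulli's inequality and termwise comparison give, for $0<|\alpha|\le1$,

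$$\|1+\rho_1\alpha\sigma\|_t^q<1+\frac qt\sum_{j\ge1}\binom t{2j}(\rho_1\alpha)^{2j}\le\sum_{j\ge0}\binom q{2j}\alpha^{2j}=\|1+\alpha\sigma\|_q^q.$$

Let $T^{(i)}$ apply the noise $\rho_1$ to coordinate $i$ only. Bonami's inequality on the other coordinates, followed by Minkowski's inequality, gives

$$\|T_{\rho_1}u\|_t\le\big\|\,\|T^{(i)}u\|_{L_t(\sigma_i)}\big\|_{L_q(\sigma_{-i})}\le\|u\|_q.$$

Equality makes $u$ independent of $\sigma_i$ for every $i$. Hence $u=1$, and then $x=1$.

Near this point we normalize instead by $\mathbb Eu=\mathbb Ex=1$, which does not change leading parts. The quadratic part of $\Delta$ is

$$\sum_{S\ne\emptyset}\Big(\tfrac{q-1}2\hat u(S)^2+\tfrac{p-1}2\hat x(S)^2-\rho^{|S|}\hat u(S)\hat x(S)\Big).$$

Its kernel is the tangent space at $a=0$ of the family

$$u_a=\prod_{i=1}^4\Big(1+\frac{a_i\sigma_i}{\sqrt{q-1}}\Big),\qquad x_a=\prod_{i=1}^4\Big(1+\frac{a_i\sigma_i}{\sqrt{p-1}}\Big).$$

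Use coordinates $(u,x)=(u_a,x_a)+w$, with $w$ in a complement of the kernel among pairs of mean zero. On that complement the quadratic part is a positive definite form $Q$.

For a single factor,

$$\big\|1+a\sigma/\sqrt{q-1}\big\|_q^2=1+a^2+\tfrac16\big(\tfrac1{q-1}-(q-1)\big)a^4+O(a^6).$$

Norms and expectations multiply over the factors, so

$$\Delta(u_a,x_a)=\tfrac1{12}(p+q-2)(\rho^{-2}-1)\sum_ia_i^4+O(|a|^6).\tag{2}$$

Moreover $\nabla_u\Delta=\|x\|_p\|u\|_q^{1-q}u^{q-1}-T_\rho x$. Both terms multiply over the factors, and for one factor both equal $1+\sqrt{q-1}\,a\sigma+O(a^3)$. The same holds with $u$ and $x$ exchanged, so $\nabla\Delta(u_a,x_a)=O(|a|^3)$. The leading part of $\Delta$ is therefore $Q(w)$ plus the quartic in (2).

Take $E=\{a:\sum_ia_i=0\}$. Lemma 3(a) gives condition 1 of Lemma 4. The constants and the functions $\hat u(S)\hat x(T)$ with $|S|,|T|\le1$ give condition 2. Taking $|S|=2$ and $|T|=1$ gives, at $w=0$, every cubic monomial other than a pure cube. On $E$ we have $a_i^3=-\sum_{j\ne i}a_i^2a_j$, so condition 3 also holds. ■

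**The Construction** For part (b), assume by symmetry that $p\le q$. Then $q>2$ and $q^*<p$. Write $z=(u,x)\in\mathbb R^N$, where $N=n+m$. We first exclude degenerate contacts. Some exponents are allowed to become two, because this happens under the rescaling used afterwards.

**Lemma 5** *Suppose*

$$G(z)=\sum_i|z_i|^{e_i}/e_i-u'Mx-\ell'z+\ell_0$$

*is nonnegative on $\mathbb R^N$, where $e_i\in\{q,2\}$ on the coordinates of $u$ and $e_i\in\{p,2\}$ on those of $x$. Call $i$ curved if $e_i\ne2$. Let $G(a)=0$, with $a_i\ge0$ for curved $i$. Suppose $v$ satisfies one of the following:*

*(A) $G(a+v)=0$, and $a_i+v_i\ge0$ for curved $i$;*

*(B) $G(a+tv)=o(t^2)$, and $v_i=0$ for curved $i$ with $a_i=0$.*

*Then $v_i=0$ for every curved $i$.*

*Proof:* Suppose some curved $v_i$ is nonzero. Put $w(z)=(Mx,M'u)+\ell$ and $\dot w=(Mv_x,M'v_u)$. Stationarity gives $w_i(a)=a_i^{e_i-1}$. In case (A), with $b=a+v$, it also gives

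$$\dot w_i=b_i^{e_i-1}-a_i^{e_i-1}.\tag{3}$$

In case (B), $v$ is in the kernel of the positive semidefinite Hessian in the coordinates of its support. On those coordinates,

$$\dot w_i=(e_i-1)a_i^{e_i-2}v_i.\tag{4}$$

*First suppose $p\ge2$.* Then $G$ is $C^2$. In case (A), its Hessians at $a$ and $b$ are positive semidefinite and differ only on the diagonal. Replacing the two diagonals by their geometric mean preserves this property. Indeed, for positive diagonal blocks $P,Q$ the condition is $\|P^{-1/2}MQ^{-1/2}\|_{sp}\le1$, to which the three lines theorem applies, and zero entries follow by continuity. Together with (3), this gives

$$\sum_i(b_i^{e_i-1}-a_i^{e_i-1})v_i=2v_u'Mv_x\le\sum_i(e_i-1)|a_ib_i|^{(e_i-2)/2}v_i^2.$$

Terms with $e_i=2$ agree. For $k>1$ and distinct $a,b\ge0$, however, $(b^k-a^k)/(b-a)>k(ab)^{(k-1)/2}$, since $\sinh k\theta>k\sinh\theta$ for $\theta>0$. This is a contradiction.

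In case (B), equation (4) now holds for all $i$. Consider

$$\Psi(z)=\min_{\tilde u}G(\tilde u,x)+\min_{\tilde x}G(u,\tilde x)=2\ell_0-\ell'z+\sum_i\Big(\frac{|z_i|^{e_i}}{e_i}-\frac{|w_i(z)|^{e_i^*}}{e_i^*}\Big).$$

The function $\Psi(a+tv)$ is analytic near zero, nonnegative, and $o(t^2)$. Its fourth derivative at zero must therefore be nonnegative. By (4), that derivative equals

$$-\sum_{i\text{ curved},\ a_i>0}e_i(e_i-1)(e_i-2)a_i^{e_i-4}v_i^4<0.$$

*Now suppose $p<2$.* We use a maximum principle for the fractional Laplacian. The function $\varphi(t)=\min_uG(u,a_x+tv_x)$ is nonnegative. It is a polynomial of degree at most two plus terms $\lambda|t-\theta|^p$ and $-\lambda|t-\theta|^{q^*}$ with $\lambda>0$. Call the points $\theta$ *kinks*. By (3) or (4), there is at least one.

Fix $\alpha\in(q^*,p)$. For $t_0$ not a kink, define the absolutely convergent integral

$$I(t_0)=\int_{\mathbb R}\frac{\varphi''(t)-\varphi''(t_0)}{|t-t_0|^\alpha}\,dt.$$

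A term $|t-\theta|^e$ with $1<e<2$ contributes a positive multiple of

$$\int_{\mathbb R}\frac{|1-t|^{e-2}-1}{|t|^\alpha}\,dt=\frac{\gamma(1-\alpha)\gamma(e-1)}{\gamma(e-\alpha)},\qquad\gamma(s)=2\Gamma(s)\cos\frac{\pi s}2.\tag{5}$$

To obtain (5), start from the Riesz composition formula $\int|t|^{s-1}|1-t|^{s'-1}dt=\gamma(s)\gamma(s')/\gamma(s+s')$, valid for $s,s'>0$ and $s+s'<1$ (Landkof 1972). Then continue analytically to $s=1-\alpha$. On $0<|s|<1$, $\gamma(s)$ has the sign of $s$. Hence (5) is negative for $e=p$ and positive for $e=q^*$, so $I(t_0)<0$.

In case (B), $\varphi(t)=o(t^2)$. No positive term has a kink at zero, by hypothesis. A negative term with a kink there would make $\varphi(t)+\varphi(-t)<0$ for small $t\ne0$. Thus $\varphi$ is analytic at zero and $\varphi''(0)=0$. Two integrations by parts give $I(0)=\alpha(\alpha+1)\int\varphi(t)|t|^{-\alpha-2}dt\ge0$, a contradiction.

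In case (A), the sign conditions exclude kinks in $(0,1)$. Both $\varphi$ and $\varphi'$ vanish at $0$ and $1$. Hence $\int_0^1\varphi''=0$, and the one-sided limits of $\varphi''$ at the endpoints lie in $[0,\infty]$. So $\varphi''$ attains a nonpositive minimum over $(0,1)$ at some $t_0$. The part of $I(t_0)$ over $(0,1)$ is nonnegative. Outside this interval, $\int\varphi''(t)|t-t_0|^{-\alpha}dt\ge0$ by two integrations by parts, and $-\varphi''(t_0)\ge0$. Again $I(t_0)\ge0$, a contradiction. ■

Now let $p_i=q$ on the coordinates of $u$ and $p_i=p$ on those of $x$. For $a\ge0$ define the Bregman divergences

$$D_i(z_i,a_i)=\frac{|z_i|^{p_i}-a_i^{p_i}}{p_i}-a_i^{p_i-1}(z_i-a_i),\qquad D=\sum_iD_i.$$

Homogeneity in one variable gives

$$D_i(a+h,a)\asymp h^2(a+|h|)^{p_i-2},\qquad D_i(z,a)\asymp(z^{p_i/2}-a^{p_i/2})^2\quad(z\ge0).\tag{6}$$

**Lemma 6** *There is $C=C(p,q,N)$ with the following property. If $F(z)=\ell_0+\sum_i|z_i|^{p_i}/p_i-u'\Lambda x$ is nonnegative on $\mathbb R^N$, then for all $z\in\mathbb R^N$ and $a,b\in\mathbb R_+^N$,*

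$$F(z)\le C\big(F(a)+D(z,a)\big),\qquad D(b,a)\le C\big(F(a)+F(b)\big).\tag{7}$$

*Proof:* Write $z=a+h$ and sum $F$ over the four points $a+(\pm h_u,\pm h_x)$. The sum is $4F(a)+2D(a+h,a)+2D(a-h,a)$. Nonnegativity and (6) give the first bound.

That bound lets us take limits. Given a sequence $(F,a)$ with $F(a)\to0$, pass to a subsequence on which each $a_i$ converges in $[0,\infty]$.

- If the limit is finite, call it $\bar a_i$, and put $\lambda_i=1$ and $e_i=p_i$.
- Otherwise put $\bar a_i=0$, $\lambda_i=((p_i-1)a_i^{p_i-2})^{-1/2}$ and $e_i=2$. In this case $D_i(a_i+\lambda_ih_i,a_i)\to h_i^2/2$.

By the first bound, the functions $h\mapsto F((a_i+\lambda_ih_i)_i)$ are locally uniformly bounded. Their linear and bilinear coefficients are therefore bounded. A subsequence converges locally uniformly to $G(\bar a+h)$, where $G$ is as in Lemma 5 and $G(\bar a)=0$.

Suppose the second bound fails. The class of functions is invariant under

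$$F(z)\mapsto s^{-1}F\big((s^{1/p_i}z_i)_i\big),\qquad s>0.\tag{8}$$

We may thus take a sequence with $D(b,a)=1$ and $F(a),F(b)\to0$. By (6), the vectors $((b_i-a_i)/\lambda_i)_i$ have a subsequential limit $v\ne0$, which satisfies (A). Every $i$ in its support $S$ therefore has $p_i=2$ or $a_i\to\infty$. Since $0=G(\bar a+v)=\frac12|v|^2-v_u'Mv_x$, the set $S$ contains a coordinate of $u$. Moreover, the Hessian of $F$ at $a$ in the coordinates $S$, normalized to have unit diagonal, converges to a matrix with null vector $v_S$.

Apply (8) again so that $\min\{a_i^{p_i}:i\in S,\ p_i\ne2\}=1$. Here $s\to\infty$, so still $F(a)\to0$, and the normalized Hessian is unchanged. Taking a new limit gives a direction with support $S$ that satisfies (B). But $S$ now contains a curved coordinate, contradicting Lemma 5. ■

In particular, each closed orthant contains at most one maximizing pair $(u,x)$ for a nonzero matrix, whatever the signs of its entries. Classical uniqueness results of this kind assume nonnegative entries (Boyd 1974).

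The last ingredient converts growth bounds into sums of squares. It plays the role of the degree bounds of (Helton and Nie 2010), but remains valid as the coordinates of $a$ approach zero at unrelated rates. Its proof is in the Appendix.

**Proposition 3** *Fix rational $p_1,\dots,p_N>1$ and $C\ge1$. Let $\mathcal L$ be spanned by $1$, the $z_i$, the $z_i^{p_i}$, and the products $z_iz_j$ with $1/p_i+1/p_j\le1$. There is a finite dimensional space $V$ of functions on $\mathbb R_+^N$ with the following property. Any $F\in\mathcal L$ that satisfies*

$$W/C\le F\le CW\ \text{ on }\mathbb R_+^N,\qquad W=\delta+D(\cdot,a),\tag{9}$$

*for some $a\ge0$ and $\delta>0$ is a sum of squares of elements of $V$.*

*Proof of Theorem 1(b):* For $\Lambda$ in the interior of the polar, let

$$F(u,x)=1-\tfrac1p-\tfrac1q+\tfrac1q\|u\|_q^q+\tfrac1p\|x\|_p^p-u'\Lambda x.$$

This function is coercive, is positive by the weighted AM–GM inequality, and equals $1-u'\Lambda x$ on the unit spheres. Fix a closed orthant, which sign changes make $\mathbb R_+^N$. Let $a$ minimize $F$ there, and put $\delta=F(a)$. Then (7) gives (9), with a constant independent of $\Lambda$.

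Apply Proposition 3 on each orthant, and combine the results using the indicators of a partition. We obtain one vector of functions $\mathbf v$ such that $F=\mathbf v'B_\Lambda\mathbf v$, with $B_\Lambda\succeq0$, for every $\Lambda$. Lemma 1 completes the proof. ■

## Semi-supervised Representation Learning

In the semi-supervised subspace formulation of (Zhang et al. 2011), each feature has a basis vector and a prediction vector, constrained separately:

$$\mathcal U=\{b\in\mathbb R^n:|b|\le1\}\times\{y\in\mathbb R^l:|y|\le\gamma\},\qquad\gamma>0.$$

For $p=2$, they show that the additional constraint costs only one scalar multiplier. For $2<p<\infty$, a single target is enough to destroy the representations of Theorem 1(b).

**Theorem 2** *Let $1\le p\le\infty$, $n\ge6$, $l\ge1$ and $m\ge31$. Then $K(\mathcal U,p)$ is representable if and only if $p\in\{1,2,\infty\}$.*

*Proof:* For $p\in\{1,\infty\}$, the ball is the convex hull of finitely many linear images of $\mathcal U$. For $p=2$, by (Zhang et al. 2011, Lemma 4), $\Lambda$ lies in the polar exactly when $\Lambda\Lambda'\preceq\operatorname{diag}(\lambda I_n,\nu I_l)$ for some $\lambda,\nu$ with $\lambda+\gamma^2\nu\le1$. A Schur complement makes this a semidefinite constraint.

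For the other exponents it suffices to take $n=6$, $l=1$, $\gamma=1$ and $m=31$. The ball is then the convex hull of

$$\mathcal A=\{(b;1)x':|b|=1,\ \|x\|_p=1\}.$$

Put $s=p^*$. Start with the uniform distribution on the 31 points $0$, $\pm\mathbf e_i$, $\pm(\mathbf e_i+\mathbf e_j)$ of $\mathbb R^5$, where $i<j$. Transform it linearly into a random vector $Z$ with $(s-1)\mathbb EZZ'=I$. This vector is symmetric, and no nonzero quadratic polynomial vanishes on its support. We view $x$ as a function of $Z$, with norms taken under this distribution.

Write $b=(1-\kappa,a)$, so that $|a|^2=2\kappa-\kappa^2$. For small $\beta>0$, put $\psi_b=1-\beta\kappa+\sqrt\beta\,a'Z$. Taylor expansion gives, uniformly on the sphere,

$$\|\psi_b\|_s=1-\beta\kappa+\tfrac12\beta|a|^2+O(\beta^2\kappa^2)=1-\tfrac12\beta\kappa^2(1+O(\beta)).\tag{10}$$

Thus $\Delta=1-\mathbb E[x\psi_b]$ is a slack whose only zero in $\mathcal A$ is $\kappa=0$, $x=1$.

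Let $x_b=(\psi_b/\|\psi_b\|_s)^{s-1}$, which maximizes $\mathbb E[x\psi_b]$ on the unit sphere. Near the zero, use coordinates $(a,w)$ defined by $x=(x_b+w)/\|x_b+w\|_p$ and $\mathbb Ew=0$. By (10), the leading part of $\Delta$ is $\Theta(a)+\frac{p-1}2\mathbb Ew^2$, where $8\Theta/\beta\to|a|^4$ as $\beta\to0$. Lemma 3(b) gives condition 1 of Lemma 4 with $E=\mathbb R^5$.

The affine functions $\mathbb E[xZ_j]$ and $a_i\mathbb E[xZ_j]$ have leading parts $\sqrt\beta\,a_j$ and $\sqrt\beta\,a_ia_j$, which gives condition 2. Finally, if $h\ne0$ is orthogonal to $1,Z_1,\dots,Z_5$, then $\mathbb E[xh]$ has leading part

$$\mathbb E[wh]+\tfrac12(s-1)(s-2)\beta\,\mathbb E[(a'Z)^2h].$$

Since $s\ne2$, our choice of support lets the second term be any quadratic form. Multiplying by the $a_i$ gives condition 3. ■

## Conclusion

For finite exponents greater than one, the line $1/p+1/q=1$ separates two behaviors of the dictionary learning norm. Above it, there is no semidefinite formulation from dimension $16\times16$ onward. Below it, rational exponents always admit one. For Euclidean constraints, both the unsupervised and semi-supervised problems are classified in all sufficiently large dimensions.

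Two questions remain. We have not decided existence on the critical line when $1<p<\infty$ and $p\ne2$. There the identity matrix has a continuum of maximizers, so the uniqueness behind Lemma 6 fails. Also, our construction uses compactness and gives no explicit upper bound on its size.

## Appendix

### Proof of Proposition 3

Choose an integer $d$ such that each $k_i=2d/p_i$ is an even integer. Substitute $z_i=\zeta_i^{k_i}$ and $a_i=\alpha_i^{k_i}$, with $\zeta,\alpha\ge0$. Elements of $\mathcal L$ become even polynomials in $\zeta$ of degree at most $2d$. Power substitutions also underlie the representability criterion of (Bodirsky, Kummer, and Thom 2026).

Call a family of functions *uniform* on a cone if its members are sums of squares there, all from one finite dimensional space spanned by positively homogeneous functions of $\zeta$. These functions need not be continuous. Uniformity is preserved by sums, products, positive multiples, dilations of $\zeta$, and finite unions of families. Multiplying by indicators shows that it is also preserved by finite unions of cones. If $\tau\ge0$ is homogeneous, the polynomials in $\tau$ of bounded degree that are nonnegative on $[0,\infty)$ form a uniform family, being sums of squares in $\sqrt\tau$.

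We prove by induction on $N$, for every $C$, that the family (9) is uniform. The case $N=0$ is trivial.

**Localization** By (8), we may normalize $\max(\delta,a_1,\dots,a_N)=1$. By (9), the normalized triples $(F,a,\delta)$ have compact closure. Fix a reference triple $(F^\circ,a^\circ,\delta^\circ)$ in this closure, and a reference ray in $\zeta$-space. By compactness, it suffices to prove uniformity for nearby triples on a conic neighborhood of the ray. The origin can be treated as a separate cone.

We use coordinates $\zeta=\tau\omega$, with $\omega$ constant on rays. A *small coefficient* is a polynomial $\theta(\omega)$ of bounded degree that depends continuously on the triple, and vanishes when evaluated at the reference triple and reference ray.

For any $\eta>0$, the families $\eta\pm\theta$ become uniform after both neighborhoods are shrunk. To see this, enclose the polynomials $\theta$ in a small simplex whose vertices $\theta_k$ satisfy $|\theta_k|\le\eta$ on the cone. Then $\eta\pm\theta$ is a convex combination of the squares of the fixed functions $\sqrt{\eta\pm\theta_k(\omega)}$.

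Suppose first that $W^\circ$ has no zero on the closed reference ray. Take $\tau=|\zeta|$ and write $F=\sum_{l=0}^{2d}f_l(\omega)\tau^l$. On the ray, $W^\circ$ is a positive polynomial of degree $2d$. For some $\eta>0$, the bracket in

$$F=\Big[F^\circ(\tau\omega^\circ)-\eta\sum_l\tau^l\Big]+\sum_l\big(\eta+f_l(\omega)-f_l^\circ(\omega^\circ)\big)\tau^l$$

is therefore nonnegative for $\tau\ge0$. Every term is uniform.

It remains to treat $\delta^\circ=0$ and the ray through $\alpha^\circ$. Let $I$ be the support of $a^\circ$ and $J$ its complement. After relabeling and a dilation close to the identity, $a_1=a_1^\circ=1$. Put

$$\tau=\zeta_1,\qquad t=\tau-1,\qquad\xi_i=\omega_i-\alpha_i\quad(i\in I\setminus\{1\}),\qquad h=z-a.$$

Expand

$$F=F_I(z_I)+h_I'\Big(g+\sum_{j\in J}M_jh_j\Big)+F_J(z_J).\tag{11}$$

Here $F_J=F(a_I,z_J)$, $g=\nabla_IF(a)$, and $F_I$ vanishes to second order at $a_I$. The entry $M_{ij}$ of the vector $M_j$ is zero unless $k_i+k_j\le2d$. By (9), $F_J$ lies between $W_J/C$ and $CW_J$, where $W_J=\delta+\sum_{j\in J}D_j$. Also $g^\circ=0$, and the quadratic part of $F_I^\circ$ is $h_I'Hh_I$ with $H\succ0$.

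**Eliminating the coordinates in $I$** Evaluate (11) with $h_I$ a small positive or negative multiple of $\sqrt{W_J}$ times a coordinate vector. Since $F\ge0$, we obtain $|g+\sum_jM_jh_j|=O(\sqrt{W_J})$ whenever $W_J\le1$. Taking $h_J=0$, and then one nonzero $h_j$ at a time, gives

$$|g|^2=O(\delta),\qquad|M_jh_j|^2=O(\delta+D_j)\quad\text{when }\delta+D_j\le1.$$

If $p_j\ge2$, the second estimate extends to all $z_j\ge0$, because $h_j^2=O(1+D_j)$. Consequently

$$y=g+\sum_{j\in J,\ p_j\ge2}M_jh_j$$

satisfies $|y|^2=O(W_J)$ everywhere. Quadratic forms in $y$ belong to the space $\mathcal L$ for the variables $J$.

We claim that for some fixed $\epsilon\in(0,1)$ and all nearby triples,

$$\tilde F:=F_J-\frac{y'H^{-1}y}{4(1-\epsilon)}\ge\frac{W_J}{4C}\quad\text{on }\mathbb R_+^J.\tag{12}$$

Let $z_J\to0$ and let the triple approach the reference. For $p_j<2$, (6) gives $h_j^2=o(W_J)$. Substituting $h_I=-H^{-1}y/2$ in (11) therefore gives

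$$F_J-\tfrac14y'H^{-1}y\ge W_J/C-o(W_J).$$

For small $\epsilon$, it follows that $\tilde F\ge W_J/(2C)$ on a fixed neighborhood of $z_J=0$. At the reference triple, $\tilde F^\circ\asymp|\zeta_J|^{2d}$ on that neighborhood. Its degree is at most $2d$, so it is homogeneous, and $\tilde F^\circ\ge W_J^\circ/(2C)$ holds everywhere. Continuity of the coefficients now gives (12) outside the neighborhood as well.

For $j\in J$ with $p_j<2$, and $0\le l<d$, define

$$s_{jl}=(\zeta_j-\alpha_j)\zeta_j^l\alpha_j^{d-1-l}.$$

By (6), $s_{jl}^2\le(\zeta_j^d-\alpha_j^d)^2=O(D_j)$. So for small $c>0$, the polynomials $D_j-c\sum_ls_{jl}^2$ are univariate and nonnegative, hence uniform. By (12), the induction hypothesis applies to $\tilde F-c|y|^2-cW_J$ for small $c$. Together these show that, for some $c>0$,

$$\tilde F-c\Big(|y|^2+\sum_{j,l}s_{jl}^2\Big)\quad\text{is uniform.}\tag{13}$$

**Completing the square** Let $\psi(t)$ be the value of $F^\circ$ at $\zeta=(1+t)\alpha^\circ$. By (6) and (9), $\psi\asymp\sum_{l=1}^dt^{2l}$ for $t\ge-1$. Write $\psi=\kappa t^2+O(t^3)$, where $\kappa>0$. Being even in $\tau$, $\psi$ is nonnegative on $\mathbb R$, so it is a sum of squares of polynomials vanishing at $t=0$. Rotate these so that only one has a linear term. This gives a polynomial $T=t+O(t^2)$ of degree at most $d$ with $\kappa T^2\le\psi$.

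Let $L(t,\xi)$ be the linear part of $h_I$ at the reference triple. It is an invertible linear map. Put $\hat h=L(T,\xi)$ and

$$\hat F=\hat h'H\hat h+\hat h'y+F_J+\psi-\kappa T^2.$$

Then

$$\hat F=(1-\epsilon)\Big|H^{1/2}\hat h+\frac{H^{-1/2}y}{2(1-\epsilon)}\Big|^2+\tilde F+\big(\epsilon\hat h'H\hat h+\psi-\kappa T^2\big).$$

For some $c_1\in(0,\kappa)$, the form $\epsilon\hat h'H\hat h-c_1(T^2+|\xi|^2)$ is positive semidefinite in $(T,\xi)$. Also $\psi-(\kappa-c_1)T^2\ge c_1\psi/\kappa$, an inequality in one variable.

Let $\mathcal V$ be the list consisting of $t,\dots,t^d$, the $\xi_i$, the $y_i$ and the $s_{jl}$. All lie in a fixed finite span of homogeneous functions. With (13), we conclude that for some $c>0$,

$$\hat F-c\sum_{v\in\mathcal V}v^2\quad\text{is uniform.}\tag{14}$$

This remains true, with the same $c$, when the neighborhoods shrink.

**Absorbing the error** Call a function *negligible* if it is a sum of boundedly many terms $\theta v_1v_2$, with $v_1,v_2\in\mathcal V$ and $\theta$ a small coefficient. The $\xi_i$, the entries of $g$, and $\omega_j,\alpha_j$ for $j\in J$ are small coefficients. By (11), $F-\hat F$ is the sum of the following three parts, each of which is negligible.

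1. *The part $F_I-\hat h'H\hat h-\psi+\kappa T^2$.* It is a combination of monomials $t^l\xi^\beta$ with $l\le2d$ and $l+|\beta|\ge2$. Each is a product of two members of $\mathcal V$ and a monomial in $\xi$. If $\beta\ne0$ and $l+|\beta|\ge3$, that last monomial can be chosen nonconstant, hence small. All other monomials have coefficients that vanish at the reference triple, by the definitions of $\psi$, $L$ and $T$.

2. *The part $(h_I-\hat h)'y$.* Expand $h_i-\hat h_i$ in $(t,\xi)$. Each term of degree at most one in $t$ is a small coefficient times $t$ or some $\xi_{i'}$, so its product with $y_i$ is negligible. The other terms have degree between $2$ and $\max(k_i,d)$ in $t$. For these, substitute $h_j=(1+t)^{k_j}\omega_j^{k_j}-a_j$. This writes $y_i$ as a polynomial in $t$ with small coefficients and degree at most $\min(d,2d-k_i)$. The resulting powers of $t$ lie between $2$ and $2d$, as required.

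3. *The terms $M_{ij}h_ih_j$ with $j\in J$ and $p_j<2$.* Here $k_j>d$. Thus $h_j$ is a sum of terms $s_{jl}$ times a monomial of degree $k_j-d$ in $(\zeta_j,\alpha_j)$. That monomial is a polynomial in $t$ with small coefficients. Multiplying it by $h_i$ gives a polynomial in $(t,\xi)$ with small coefficients, no constant term, and degree at most $k_i+k_j-d\le d$ in $t$. Its product with $s_{jl}$ is negligible.

Finally,

$$2\theta v_1v_2+\eta(v_1^2+v_2^2)=\tfrac12(\eta+\theta)(v_1+v_2)^2+\tfrac12(\eta-\theta)(v_1-v_2)^2.$$

Choosing $\eta$ small and shrinking the neighborhoods makes $F-\hat F+c\sum_{v\in\mathcal V}v^2$ uniform. Adding (14) shows that $F$ is uniform, which completes the induction. ■
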